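\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{condition}{Condition}

\def\N{\mathcal{N}}
\def\A{\mathcal{A}}
\def\Rc{\mathcal{R}}
\def\E{\mathbb{E}}
\def\IND{\mathbb{I}}
\def\Cov{\mathop{\rm Cov}\nolimits}
\def\sgn{\mathop{\rm sgn}}
\def\eps{\varepsilon}

\begin{document}

\title{Necessary and Sufficient Conditions for Testing\\ Losslessness and Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transformation $T$ of a feature vector $X$ is lossless for predicting $Y$ exactly when $X$ and $Y$ are conditionally independent given $T(X)$. In general this cannot be tested without assumptions. We determine which assumptions suffice, among all those that are unaffected by a continuous reweighting of the distribution of $T(X)$. A test that is consistent against every alternative exists if and only if the product of the local oscillations of the two conditional distributions tends to zero at a rate that can be certified from the data. For distributions with bounded densities the rate can be taken nonrandom, and then a partitioning test with a nonrandom threshold succeeds whenever any test does. For uniformly bounded densities we also show that, up to a change of scale, the sample size needed lies between the square root and the first power of a covering entropy, and that both powers occur. As a consequence, the existence of tests using $n$ observations implies the existence of regression estimates using order $n^2$ observations whose errors have a small product. In this sense double robustness, known as a sufficient condition, is also necessary. Applications to feature selection and to the existence of universal tests are given.
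\end{abstract}

\section{Introduction}

Let $Y$ be a real random variable to be predicted from a feature vector $X$, and suppose that only $Z=T(X)$ is kept, where $T$ is a given Borel map. After a componentwise one-to-one scaling we may assume that $X$, $Y$ and $Z$ take values in $[0,1]^d$, $[0,1]$ and $[0,1]^{d'}$. Gy\"orfi, Linder and Walk \cite{GLW} call $T$ universally lossless if, for every loss function, $Y$ can be predicted from $Z$ with the same minimum risk as from $X$. They show that this is equivalent to the conditional independence of $X$ and $Y$ given $Z$. With $T$ fixed, we call a distribution of $(X,Y)$ \emph{lossless} in this case and \emph{lossy} otherwise.

The main testing result of \cite{GLW} is a partitioning test that eventually rejects every lossy distribution and eventually accepts every lossless distribution satisfying a Lipschitz-type condition. The authors asked whether such a condition is needed, and Sutherland \cite{Sut} proved that some condition is. This leaves the question of which conditions will do.

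The data are independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. A test is a sequence of $[0,1]$-valued Borel functions $\varphi_n$ of the data, giving the probability of rejection.

\begin{defin}[testable model]
A \emph{null model} is any set $\N$ of lossless distributions. It is \emph{testable} if some $\{0,1\}$-valued test almost surely (a.s.) makes finitely many errors, under every $P\in\N$ and under every lossy distribution. Such a test is called strongly consistent.
\end{defin}

For a bounded positive Borel function $w$ of $z$, let $P^w$ be the distribution whose density with respect to $P$ is $w(Z)/\E_P[w(Z)]$. This covariate shift changes the distribution of $Z$ and keeps the conditional distribution of $(X,Y)$ given $Z$.

\begin{defin}[shift-closed model]
A null model $\N$ is \emph{shift-closed} if $P^w\in\N$ for all $P\in\N$ and all positive continuous $w$ on $[0,1]^{d'}$.
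\end{defin}

Every assumption on the conditional distributions given $Z$ defines a shift-closed model. It may be parametric, or concern smoothness, sparsity or shape, and it may link the two conditional distributions in any way. It may also be combined with requirements such as that $Z$ has a bounded density or lies on a given manifold.

In the first part of the paper we characterize the testable shift-closed models (Theorem~\ref{thm1}). Roughly, in most cells of a fine partition of the range of $Z$, at least one of the two conditional distributions must be nearly constant, and one must be able to say how fine is fine enough. There is no restriction on the type of the distributions or on $T$.

In the second part we prove a finite sample counterpart for models with uniformly bounded densities (Theorem~\ref{thm2}). The relevant quantity is the number of bits needed to specify, at each $z$, \emph{one} of the two regression functions. It follows that testing cannot be much easier than doubly robust regression estimation (Corollary~\ref{cor-learn}).

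\medskip
\noindent\emph{Relationship with prior work:}

The partitioning test is due to Gy\"orfi and Walk \cite{GW}. Sufficient conditions of smoothness or equicontinuity type appear in \cite{GLW}, Neykov et al.\ \cite{NBW}, Kim et al.\ \cite{KNBW} and Boeken et al.\ \cite{BSGM}. Conditions on the product of two estimation errors are the basis of the generalised covariance measure of Shah and Peters \cite{SP} and its weighted form \cite{SHB}. On the negative side, \cite{SP} excludes nontrivial tests of uniform level over all lossless distributions with densities. Pointwise consistency is excluded in \cite{BSGM} for finite-precision tests and in \cite{Sut} for all tests, even under continuity assumptions. Balakrishnan et al.\ \cite{BKW} show that the product of errors cannot be improved for estimating the expected conditional covariance over neighborhoods of given pilot estimates. Each of these lower bounds concerns a particular model. Ours hold for every shift-closed model, and they are matched by upper bounds.

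Topological criteria for the existence of consistent tests were given by Le Cam and Schwartz \cite{LS}, Dembo and Peres \cite{DP} and in \cite{BSGM}. We borrow from \cite{LS} the idea of a topology defined by expectations under product measures, and we use Baire's theorem as \cite{BSGM,Sut} do. Those criteria do not say what the conditional distributions must satisfy. The new step is Lemma~\ref{lem-expose}: if both regression functions oscillate, then a small covariate shift turns their oscillation into apparent dependence.

Theorem~\ref{thm2} also uses the conditioning argument of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}, in a form close to that of Gavalakis and Kontoyiannis \cite{GK}. Two related themes in learning theory are the equivalence of refutation and learning \cite{Vad,KL}, and the finding of Hu and Peale \cite{HP} that a problem involving two function classes can be easy when they are complex in different places.

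\medskip
\noindent\emph{Organization:}

Section~\ref{sec-cons} states the characterization of testability. Section~\ref{sec-finite} proves the bounds on the sample size. Applications are given in Section~\ref{sec-appl}, including an example in which shift-closedness cannot be dropped. Theorem~\ref{thm1} is proved in Section~\ref{sec-proof}, and Section~\ref{sec-concl} concludes.

\section{Strongly consistent testing of losslessness}
\label{sec-cons}

\subsection{Dependence and local oscillation}

Let $\Rc_k$ be the partition of $[0,1]^{d'}$ into dyadic cubes of side $2^{-k}$. We write $P(\chi)=\E_P[\chi]$, $\IND_C=\IND_{Z\in C}$, $P(C)=P(\IND_C)$ and $0/0=0$. For $[0,1]$-valued Borel functions $u=u(X)$ and $v=v(Y)$, introduce the regression functions
\[
f(z)=\E_P[u\mid Z=z],\qquad g(z)=\E_P[v\mid Z=z].
\]
Let $\sigma_C$ and $\Cov_C$ denote standard deviation and covariance given $Z\in C$. Define
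\begin{align*}
\kappa^{uv}(P)&=\E_P\big|\Cov(u,v\mid Z)\big|,\\
J^{uv}_k(P)&=\sum_{C\in\Rc_k}\Big|P(uv\IND_C)-\frac{P(u\IND_C)P(v\IND_C)}{P(C)}\Big|,\\
\omega^{uv}_k(P)&=\sum_{C\in\Rc_k}P(C)\,\sigma_C(f)\,\sigma_C(g).
\end{align*}
These are the true dependence, the dependence seen at resolution $k$, and the product of the local oscillations.

Enumerate all pairs $(u_r,v_r)$, $r\ge1$, consisting of a monomial in $x$ and a monomial in $y$, in order of total degree. Then $\deg u_r\le r$. Without superscripts, $\kappa$, $J_k$ and $\omega_k$ denote the sums over these pairs with weights $2^{-r}$. Since moments determine a distribution on a cube, $P$ is lossless if and only if $\kappa(P)=0$.

\begin{lemma}
\label{lem-basic}
For all $u,v$ and all distributions $P,Q$ the following hold.
\begin{itemize}
\item[\rm(a)] $\displaystyle |J^{uv}_k(P)-J^{uv}_k(Q)|\le\sum_{C\in\Rc_k}\ \sum_{\chi\in\{1,u,v,uv\}}|P(\chi\IND_C)-Q(\chi\IND_C)|$.
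\item[\rm(b)] $J^{uv}_k(P)\to\kappa^{uv}(P)$ as $k\to\infty$, and $|\kappa^{uv}(P)-\kappa^{uv}(Q)|\le 8\,d_{TV}(P,Q)$.
\item[\rm(c)] If $P$ is lossless, then $J_k^{uv}(P)=\sum_C P(C)|\Cov_C(f,g)|\le\omega^{uv}_k(P)$.
\item[\rm(d)] $\omega^{uv}_k(P)$ is nonincreasing in $k$, and $\omega^{uv}_k(P)\le \frac{\sup w}{\inf w}\,\omega^{uv}_k(P^w)$.
\end{itemize}
\end{lemma}

\begin{proof}
The partial derivatives of $st/p$ are at most one in absolute value on the convex cone $0\le s,t\le p$, which gives (a), the four terms being counted with multiplicity. Part (b) follows from martingale convergence and (a). Part (c) follows from $\E[uv|Z]=fg$ and the Cauchy--Schwarz inequality. For (d), note that $P(C)\sigma_C(f)\sigma_C(g)$ is the geometric mean of $\min_s\int_C(f-s)^2dP_Z$ and $\min_s\int_C(g-s)^2dP_Z$. Both minima are monotone in the measure and superadditive in $C$, and by the Cauchy--Schwarz inequality so is their geometric mean.
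\end{proof}

\subsection{A necessary and sufficient condition}

Fix any integers $k_n\to\infty$ such that the number of cells $m_n=2^{k_nd'}$ satisfies $m_n/n\to0$, and put $h_n=2^{-k_n}$. A \emph{vanishing statistic} is a sequence of Borel functions $\xi_n\ge0$ of the data such that $\xi_n\to0$ a.s.\ under every distribution of $(X,Y)$. A sequence of positive numbers tending to zero is a special case.

\begin{condition}
\label{cond}
There is a vanishing statistic $\xi_n$ such that, under every $P\in\N$,
\[
\omega_{k_n}(P)\le\xi_n\quad\text{for all sufficiently large $n$, a.s.}
\]
\end{condition}

Each single $P$ satisfies $\omega_k(P)\to0$ by martingale convergence. The condition asks for a rate that is common to the model, which may be arbitrarily slow and may depend on the data.

Let $\hat P_n$ be the empirical distribution. We use the statistic of \cite{GW,GLW}, with monomials in place of the indicators of cells for $X$ and $Y$. The test rejects if
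\begin{equation}
\label{test}
L_n:=J_{k_n}(\hat P_n)\ \ge\ t_n:=\xi_n+4\sqrt{m_n/n}+n^{-1/4}.
\end{equation}

\begin{theorem}
\label{thm1}
A shift-closed null model is testable if and only if it satisfies Condition~\ref{cond}. More precisely:
\begin{itemize}
\item[\rm(a)] For any null model satisfying Condition~\ref{cond}, the test \eqref{test} is strongly consistent.
\item[\rm(b)] Let $\N$ be shift-closed, and suppose that some test satisfies
\begin{equation}
\label{weak}
\limsup_{n\to\infty}\E_P[\varphi_n]<1\ \text{ for all }P\in\N,\qquad
\limsup_{n\to\infty}\E_Q[\varphi_n]=1\ \text{ for all lossy }Q.
\end{equation}
Then Condition~\ref{cond} holds.
\item[\rm(c)] Suppose in {\rm(b)} that each $P\in\N$ has a bounded density with respect to a fixed probability measure $\nu$, where the bound may depend on $P$. Then Condition~\ref{cond} holds with nonrandom $\xi_n$. For this, \eqref{weak} is needed only for those lossy $Q$ that have bounded densities with respect to $\nu$.
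\end{itemize}
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item In the setting of (c), no method of testing has a larger scope than the partitioning test. If any test has pointwise asymptotic level below one on $\N$ and is consistent against all alternatives, then \eqref{test}, with some numerical sequence $t_n\to0$, is strongly consistent.

\item With a random threshold one could imitate any given test. The content of (b) is therefore the bound on $\omega_{k_n}(P)$. This quantity includes the oscillations at all scales below $h_n$, and it can be large when $L_n$ is small.

\item Condition~1 of \cite{GLW} gives $\sum_CP(C)\sigma_C^2(f)\le C^*h_n$ for every $u$, so it implies Condition~\ref{cond} with $\xi_n=h_n^{1/4}$. As stated there, it presupposes $P_{X|Z=z}\ll P_X$, which for $Z=T(X)$ forces $Z$ to be discrete. Condition~\ref{cond} has no such requirement.
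\end{enumerate}

\section{The sample size needed for testing}
\label{sec-finite}

In this section we fix one pair $u,v$ of $[0,1]$-valued Borel functions. We consider a nonempty null model $\N$ such that
\begin{equation}
\label{dom}
P\le K\nu\quad\text{for all }P\in\N,
\end{equation}
for some probability measure $\nu$ and constant $K$. Tests are required to remain valid under bounded covariate shift, that is, on
\[
\N^+=\{P^w:\ P\in\N,\ 1\le w\le2\}.
\]
It does not matter whether $w$ is taken to be continuous or Borel here, since continuous weights are dense in $L_1(P_Z)$.

\subsection{Split entropy}

For $0<\eps\le1$, let $n(\eps)$ be the smallest $n\ge1$ with the following property: for every $Q$ with $\kappa^{uv}(Q)\ge\eps$ there is a $\varphi_n$ such that
\[
\sup_{P\in\N^+}\E_P[\varphi_n]\le1/3,\qquad \E_Q[\varphi_n]\ge2/3 .
\]
Put $n(\eps)=\infty$ if there is no such $n$. The test may depend on $Q$. Thus $n(\eps)$ measures only the cost of the null model, and lower bounds on it also apply to tests that do not know $Q$.

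A \emph{split predictor} is a pair $\psi=(B,q)$ of a Borel set $B\subset[0,1]^{d'}$ and a Borel function $q:[0,1]^{d'}\to[0,1]$. It predicts $f$ on $B$ and $g$ elsewhere, so its error is
\[
\rho(P,\psi)=\int_B|f-q|\,dP_Z+\int_{B^c}|g-q|\,dP_Z .
\]

\begin{defin}[split entropy]
$H(\gamma)$ is the natural logarithm of the length of a shortest list of split predictors such that every $P\in\N$ has $\rho(P,\psi)\le\gamma$ for some $\psi$ in the list. It is infinite if there is no finite list.
\end{defin}

\subsection{Entropy bounds and doubly robust estimation}

\begin{theorem}
\label{thm2}
Under \eqref{dom}, for all $0<\eps\le1$,
\[
\frac{\sqrt{\eps\,H(300\sqrt\eps\,)}}{33\,\log(4K/\eps^2)}
\ \le\ n(\eps)\ \le\
\Big\lceil\frac{32\,\big(H(\eps/4)+\log3\big)}{\eps^2}\Big\rceil .
\]
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item The sample size $n(\eps)$ is finite for all $\eps$ if and only if $H(\gamma)$ is finite for all $\gamma$. It is polynomially bounded in $1/\eps$ if and only if $H(\gamma)$ is polynomially bounded in $1/\gamma$. The constants do not depend on the dimensions, on $T$, or on $\nu$.

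\item The square root of $H$ is attained. Let $X=(Z,U)$ with $U,Y$ binary, and let $u=U$, $v=Y$. Let $\N$ consist of all lossless distributions with $Z$ uniform on $D$ given points. Binary $f=g$ and the volume of a Hamming ball of radius $D/4$ give $H(1/8)\ge D/8$. On the other hand, by Lemma~\ref{lem-basic}(b) it suffices to test identity to $Q$ against total variation distance $\eps/8$, on an alphabet of size $4D+1$. This takes $O(\sqrt D/\eps^2)$ observations \cite{VV}.

\item The first power is also attained. Let $Z$ be uniform on $[0,1]$, and under $P_j$ let $U=Y$ be the $j$th binary digit of $Z$, for $j\le D$. Then $H\le\log D$. Under $Q$ let $U=Y$ be a fair bit independent of $Z$. The $\chi^2$-divergence of $D^{-1}\sum_jP_j^{\otimes n}$ from $Q^{\otimes n}$ is $(2^n-1)/D$, so $n(1/4)\ge\log_2D-2$.
\end{enumerate}

The lower bound rests on the next lemma, which will also be used for Theorem~\ref{thm1}. Call the distribution $\tilde Q$ of a vector $(X,Y,a,b)$ \emph{$\eta$-tagged} if the tag $(a,b)$ takes finitely many values in $[0,1]^2$ and, a.s.,
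\begin{equation}
\label{tag}
\begin{gathered}
0\le\E[u-a\mid Z,a,b]\le\eta,\qquad 0\le\E[v-b\mid Z,a,b]\le\eta,\\
0\le\E[uv-ab\mid Z,a,b]\le2\eta .
\end{gathered}
\end{equation}
A lossless $P$ has an $\eta$-tagged version $\tilde P$, obtained by setting $a=\eta\lfloor f(Z)/\eta\rfloor$ and $b=\eta\lfloor g(Z)/\eta\rfloor$. In integrated form the inequalities \eqref{tag} are linear in the distribution. Hence mixtures of tagged distributions are tagged, although in a mixture the tag need not be a function of $Z$. Let
\[
\bar a=\E[a|Z],\quad \bar b=\E[b|Z],\quad \alpha=\E\big[|a-\bar a|\,\big|\,Z\big],\quad \beta=\E\big[|b-\bar b|\,\big|\,Z\big],
\]
all regarded as functions of $z$. For a positive weight $w(z,a,b)$, let $Q^w$ denote the distribution of $(X,Y)$ after reweighting $\tilde Q$ by $w$.

\begin{lemma}
\label{lem-expose}
Let $\tilde Q$ be $\eta$-tagged and $0<\tau\le1/3$. There is a Borel weight $w(z,a,b)$ with $|w-1|\le\tau$ such that
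\[
\kappa^{uv}(Q^w)\ \ge\ \frac{3\tau^2}{128}\,\E_{\tilde Q}[\alpha\beta]-2\eta .
\]
\end{lemma}

\begin{proof}
Fix $z$, write $\langle\cdot\rangle$ for expectation given $Z=z$, and put $a'=a-\bar a$ and $b'=b-\bar b$. After reweighting by $w$, the conditional covariance of $a$ and $b$ is $D(w)/\langle w\rangle^2$, where
\[
D(w)=\langle w\rangle\langle wa'b'\rangle-\langle wa'\rangle\langle wb'\rangle .
\]
Let $\chi_1=\sgn a'$, $\chi_2=\sgn b'$ and $\chi_3=(\chi_1+\chi_2)/2$. One of these, say $\chi$, satisfies
\begin{equation}
\label{sixth}
|\langle\chi a'\rangle\langle\chi b'\rangle|\ge\alpha\beta/6 .
\end{equation}
Indeed, if $\chi_1$ and $\chi_2$ both fail, then $|\langle\chi_1b'\rangle|<\beta/6$ and $|\langle\chi_2a'\rangle|<\alpha/6$, and $\chi_3$ gives at least $(5/12)^2\alpha\beta$. Now
\[
D(1+t\chi)=\langle a'b'\rangle
+t\big(\langle\chi a'b'\rangle+\langle\chi\rangle\langle a'b'\rangle\big)
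+t^2\big(\langle\chi\rangle\langle\chi a'b'\rangle-\langle\chi a'\rangle\langle\chi b'\rangle\big).
\]
Let $D^*$ be the largest absolute value of this polynomial at $t\in\{0,\tau,-\tau\}$. Its three coefficients are at most $D^*$, $D^*/\tau$ and $2D^*/\tau^2$ in absolute value. Since $|\chi|\le1$, we get first $|\langle\chi a'b'\rangle|\le2D^*/\tau^2$ and then $|\langle\chi a'\rangle\langle\chi b'\rangle|\le4D^*/\tau^2$. By \eqref{sixth}, $D^*\ge\tau^2\alpha\beta/24$.

At each $z$, let $w$ be the first of the seven weights $1$, $1\pm\tau\chi_i$ that maximizes $|D|$. This choice is Borel. Under the reweighted distribution, the mean of $|\Cov(a,b|Z)|$ equals
\[
\frac1{\E_{\tilde Q}[w]}\,\E_{\tilde Q}\Big[\frac{|D(w)|}{\langle w\rangle}\Big]\ \ge\ \frac9{16}\cdot\frac{\tau^2}{24}\,\E_{\tilde Q}[\alpha\beta].
\]
Reweighting preserves \eqref{tag}. Thus both $\E[uv|Z]-\E[ab|Z]$ and $\E[u|Z]\E[v|Z]-\E[a|Z]\E[b|Z]$ lie in $[0,2\eta]$, and the two conditional covariances differ by at most $2\eta$.
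\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We begin with the upper bound. Take a list attaining $H=H(\eps/4)<\infty$. Given $Q$, let $f_Q,g_Q$ be its regression functions and let $s(z)$ be the sign of its conditional covariance. For $\psi=(B,q)$ in the list, define
\[
S_\psi=s(Z)\Big(\IND_B\,\big(u-q(Z)\big)\big(v-g_Q(Z)\big)+\IND_{B^c}\,\big(u-f_Q(Z)\big)\big(v-q(Z)\big)\Big).
\]
This is a weighted product of residuals as in \cite{SHB}, with values in $[-1,1]$. For every $\psi$ we have $\E_Q[S_\psi]=\kappa^{uv}(Q)\ge\eps$. If $P\in\N$, $\rho(P,\psi)\le\eps/4$ and $1\le w\le2$, then conditional independence and $P^w\le2P$ give $\E_{P^w}[S_\psi]\le\eps/2$. Reject if the sample mean of $S_\psi$ exceeds $3\eps/4$ for every $\psi$ in the list. By Hoeffding's inequality both error probabilities are at most $e^{H-n\eps^2/32}$, which proves the upper bound.

For the lower bound assume that $n=n(\eps)<\infty$, and put
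\[
G=\log(4K/\eps^2)\ge1,\qquad N=8n,\qquad R=8N^2G^2/\eps,\qquad \gamma=70\sqrt\eps .
\]
Tag every $P\in\N$ with $\eta=\eps$. There are at most $4/\eps^2$ tags, so $\tilde P\le e^G\tilde\nu$, where $\tilde\nu$ is the product of $\nu$ and the uniform distribution on the tags. For $\psi=(B,q)$ define
\[
e_\psi=\IND_B|a-q(Z)|+\IND_{B^c}|b-q(Z)|,\qquad \tilde\rho(P,\psi)=\tilde P(e_\psi),
\]
so that $\rho\le\tilde\rho+\eps$. In the first three steps we fix a finite set $\N_0\subset\N$.

\smallskip
\emph{Step 1: conditioning makes a mixture close to a product.}
Let $\theta$ have an arbitrary prior distribution $\pi$ on $\N_0$. Given $\theta=P$, let $V_1,V_2,\dots$ be independent with distribution $\tilde P$. Write $V^t=(V_1,\dots,V_t)$ and $i_t=I(\theta;V_{t+1}|V^t)$. Then $i_0\le\max_PD(\tilde P\|\tilde\nu)\le G$. Expanding $I(V_{t+j+1};\theta,V_{t+1},\dots,V_{t+j}\mid V^t)$ in two ways by the chain rule gives
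\[
i_t-i_{t+j}=I(V_{t+j+1};V_{t+1},\dots,V_{t+j}\mid V^t)\ge0 .
\]
Let $\tilde Q_t$ and $M_t$ be the conditional distributions of $V_{t+1}$ and of $(V_{t+1},\dots,V_{t+N})$ given $V^t$. They are the posterior means of $\tilde P$ and of $\tilde P^{\otimes N}$. Again by the chain rule,
\[
\E\big[D(M_t\|\tilde Q_t^{\otimes N})\big]=\sum_{j=0}^{N-1}(i_t-i_{t+j})\le N(i_t-i_{t+N}).
\]
The right-hand sides for $t=0,N,2N,\dots$ sum to at most $NG$. Hence one of the first $\lceil8NG/\eps\rceil$ of them is at most $\eps/8$. Fix such a $t$; then $tG\le R$. By the inequalities of Markov and Pinsker, with probability at least $1-\eps$,
\begin{equation}
\label{near}
d_{TV}(M_t,\tilde Q_t^{\otimes N})\le1/4 .
\end{equation}

\smallskip
\emph{Step 2: the posterior knows one regression function at most points.}
Fix a value of $V^t$ satisfying \eqref{near}. Apply Lemma~\ref{lem-expose} to $\tilde Q_t$ with $\tau=1/3$, obtaining $w$ and $Q^w$. Under each $\tilde P$ the tag is a function of $Z$. So $w$ becomes a weight $w_P(z)\in[2/3,4/3]$, and $P^{w_P}\in\N^+$.

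Given $N$ tagged observations, retain each independently with probability $3w/4\ge1/2$, and output the $(X,Y)$ parts of the first $n$ retained. By Hoeffding's inequality, fewer than $n$ are retained with probability at most $e^{-(3n+1)^2/(4n)}\le e^{-4}$. Up to this error in total variation, the procedure maps $\tilde P^{\otimes N}$ to $(P^{w_P})^{\otimes n}$ and $\tilde Q_t^{\otimes N}$ to $(Q^w)^{\otimes n}$. By \eqref{near}, $(Q^w)^{\otimes n}$ is within $1/4+2e^{-4}<1/3$ of a mixture of $n$-fold products of members of $\N^+$. The definition of $n(\eps)$ now forces $\kappa^{uv}(Q^w)<\eps$, and the lemma gives
\[
\E_{\tilde Q_t}[\alpha\beta]\le1152\,\eps .
\]

Let $\psi=\psi(V^t)$ have $B=\{\alpha\le\beta\}$, with $q=\bar a$ on $B$ and $q=\bar b$ on $B^c$, all computed under $\tilde Q_t$. These are Borel functions of $z$ and of the finitely many posterior probabilities. The posterior mean of $\tilde\rho(\theta,\psi)$ is
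\[
\tilde Q_t(e_\psi)=\E_{\tilde Q_t}[\min(\alpha,\beta)]\le\sqrt{\E_{\tilde Q_t}[\alpha\beta]}\le34\sqrt\eps .
\]
Allowing for the failure of \eqref{near}, we get $\E[\tilde\rho(\theta,\psi(V^t))]\le35\sqrt\eps$. Thus $\tilde\rho(\theta,\psi(V^t))\le\gamma$ with probability at least $1/2$. The joint distribution of $(\theta,V^t)$ is at most $e^{R}\,\pi\otimes\tilde\nu^{\otimes t}$. By Fubini's theorem there is therefore a nonrandom $\psi$ with
\begin{equation}
\label{mass}
\pi\{P:\tilde\rho(P,\psi)\le\gamma\}\ge p:=e^{-R}/2 .
\end{equation}

\smallskip
\emph{Step 3: a list whose length does not depend on $\N_0$.}
Only finitely many subsets of $\N_0$ occur in \eqref{mass}, and $\pi$ was arbitrary. The minimax theorem for matrix games gives a finitely supported distribution $\Lambda$ on split predictors such that $\Lambda\{\psi:\tilde\rho(P,\psi)\le\gamma\}\ge p$ for every $P\in\N_0$.

Draw $\psi_1,\dots,\psi_M$ independently from $\Lambda$, where $M=\lfloor e^{2R+4G}\rfloor$. The function $F(x)=\min\{1,(x-\gamma)_+/\gamma\}$ is $1/\gamma$-Lipschitz, and $\E[F(\tilde\rho(P,\psi_j))]\le1-p$. Let $\zeta_j$ be independent random signs. The symmetrization and contraction inequalities \cite[Chapter~11]{BLM} yield
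\begin{align*}
\E\max_{P\in\N_0}\frac1M\sum_jF\big(\tilde\rho(P,\psi_j)\big)
&\le1-p+\frac2\gamma\,\E\max_{P\in\N_0}\tilde P\Big(\frac1M\sum_j\zeta_je_{\psi_j}\Big)\\
&\le1-p+\frac{2e^G}\gamma\int\E\Big|\frac1M\sum_j\zeta_je_{\psi_j}\Big|\,d\tilde\nu\\
&\le1-p+\frac{2e^G}{\gamma\sqrt M}\ <\ 1,
\end{align*}
where the last step uses $1/\gamma\le e^G/70$. For some realization of the list, then, each $P\in\N_0$ has a $j$ with $\tilde\rho(P,\psi_j)<2\gamma$, and so with $\rho(P,\psi_j)\le141\sqrt\eps$.

\smallskip
\emph{Step 4: passing to the whole model.}
The triples $(q_0,q_1,q_2)$ of $[0,1]$-valued functions form a weakly compact subset of $L_2(\nu_Z)^3$. On this set the functional
\[
\rho'(P;q_0,q_1,q_2)=\int\big(|q_0f-q_1|+|(1-q_0)g-q_2|\big)\,dP_Z
\]
is convex and norm continuous, hence weakly lower semicontinuous. At $(\IND_B,q\IND_B,q\IND_{B^c})$ it equals $\rho(P,(B,q))$. For each $P$, the lists of $M$ triples that contain a triple with $\rho'\le141\sqrt\eps$ form a closed set. By Step~3 these sets have the finite intersection property, so one list serves all $P\in\N$.

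Convert each triple into a split predictor by setting $B=\{q_0\ge1/2\}$, with $q=\min(1,q_1/q_0)$ on $B$ and $q=\min(1,q_2/(1-q_0))$ on $B^c$. Then $\rho\le2\rho'$. Therefore
\[
H(300\sqrt\eps\,)\le\log M\le2R+4G\le1028\,n^2G^2/\eps ,
\]
which gives the lower bound.
\end{proof}

The next corollary passes from tests to estimates.

\begin{cor}
\label{cor-learn}
Assume \eqref{dom}, let $0<\gamma<1$, and suppose that $n=n\big((\gamma/300)^2\big)$ is finite. There are $[0,1]$-valued estimates $\hat f,\hat g$ based on $m\le c\,\gamma^{-5}n^2\log^2(2K/\gamma)$ observations, where $c$ is an absolute constant, such that under every $P\in\N$, with probability at least $1-\gamma$,
\[
\int|\hat f-f|\,|\hat g-g|\,dP_Z\le\int\min\big(|\hat f-f|,|\hat g-g|\big)\,dP_Z\le\sqrt{7\gamma}.
\]
\end{cor}

\begin{proof}
Take a list attaining $H=H(\gamma)$ and let $m=\lceil(H+2)/\gamma^3\rceil$. Theorem~\ref{thm2} gives the stated bound on $m$. We use a greedy rule known from multi-group learning \cite{TH}. Start with $\hat f=0$. Whenever replacing $\hat f$ by $q$ on $B$, for some $(B,q)$ in the list, lowers the sample mean of $(u-\hat f(Z))^2$ by more than $\gamma$, make the replacement. Construct $\hat g$ in the same way from $v$, with replacements on $B^c$.

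Each construction stops after at most $1/\gamma$ replacements. So all functions examined belong to a fixed family of at most $2(e^H+1)^{2/\gamma}$ functions. By Hoeffding's inequality, with probability at least $1-\gamma$ all their empirical squared risks are within $\gamma$ of the true ones. On this event no further replacement lowers a true risk by more than $3\gamma$. For a member $(B,q)$ of the list with error at most $\gamma$, it follows that
\[
\int_B(\hat f-f)^2dP_Z+\int_{B^c}(\hat g-g)^2dP_Z\le\int_B(q-f)^2dP_Z+\int_{B^c}(q-g)^2dP_Z+6\gamma\le7\gamma .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Applications}
\label{sec-appl}

We will use a standard slow rate construction (cf.\ \cite[Chapter~7]{DGL}). Let $Z$ have a nonatomic distribution $\mu$, and put $W_k(A)=\sum_{C\in\Rc_k}\mu(C)\sigma_C^2(\IND_A)$. For any positive numbers $\xi_n\to0$ there is a Borel set $A$ with
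\begin{equation}
\label{slow}
\limsup_{n\to\infty}W_{k_n}(A)/\xi_n=\infty .
\end{equation}
Indeed, choose $n_1<n_2<\cdots$ with $\xi_{n_j}\le4^{-j}$, and disjoint sets $B_j$ of measure $2^{-j}$. Let $A$ contain exactly half of the mass of $B_j\cap C$ for every $j$ and every $C\in\Rc_{k_{n_j}}$. Then $W_{k_{n_j}}(A)\ge2^{-j}/4$.

\subsection{Assumptions on the features only.}

The condition in \cite{GLW} restricts only the distribution of $X$. Consider such assumptions when one binary feature is discarded, so that $X=(Z,U)$, and $Y$ is binary. Let $\mathcal P$ be a family of distributions of $X$, each having a bounded density with respect to a fixed probability measure, and suppose that $\mathcal P$ is closed under continuous reweighting of $Z$. Write $f(z)=\E[U|Z=z]$.

\begin{cor}
The model of all lossless distributions with binary $Y$ and $P_X\in\mathcal P$ is testable if and only if there are numbers $\xi_n\to0$ such that
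\[
\sum_{C\in\Rc_{k_n}}P(C)\sigma_C^2(f)=O(\xi_n)\quad\text{for every }P_X\in\mathcal P.
\]
\end{cor}

\begin{proof}
For necessity, let $Y$ be a conditionally independent copy of $U$ given $Z$. The displayed sum is then $\omega^{uv}_{k_n}(P)$ for $u=U$ and $v=Y$, and Theorem~\ref{thm1}(c) applies. For sufficiency, note that $\E[u_r|Z]$ is a monomial in $Z$, possibly multiplied by $f$. Its standard deviation on a cell is at most $\sigma_C(f)+rh_n$. Hence $\omega_{k_n}(P)=O(\sqrt{\xi_n}+h_n)$, and Condition~\ref{cond} holds with the square root of this rate.
\end{proof}

Thus, whatever form the assumption on the features takes, it permits a test only if it gives a rate for the approximation error of the partitioning regression estimate.

\subsection{Transformations that admit a universal test.}

The question of a universal test in \cite{GLW} was answered negatively in \cite{Sut} by considering coordinate selection. We can now decide it for each transformation.

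\begin{cor}
The model of all lossless distributions is testable if and only if at most countably many points $z$ have more than one preimage under $T$.
\end{cor}

\begin{proof}
Suppose that these points are $z_1,z_2,\dots$, and write $\IND_j=\IND_{Z=z_j}$. Then $P$ is lossless exactly when
\[
S(P)=\sum_{j,r}2^{-j-r}\big|P(\IND_j)P(u_rv_r\IND_j)-P(u_r\IND_j)P(v_r\IND_j)\big|
\]
vanishes. The variable $|S(\hat P_n)-S(P)|$ has mean at most $2/\sqrt n$, and one observation changes it by at most $4/n$. By the bounded differences inequality and the Borel--Cantelli lemma, rejecting when $S(\hat P_n)>n^{-1/4}$ is strongly consistent.

Otherwise there are a coordinate $i$ and rationals $s_0<s_1$ such that the analytic set $T(\{x^{(i)}\le s_0\})\cap T(\{x^{(i)}\ge s_1\})$ is uncountable. It contains a Cantor set and so carries a nonatomic distribution $\mu$. By the Jankov--von Neumann selection theorem there are Borel maps $x_0,x_1$ such that, $\mu$-a.e., $T(x_0(z))=T(x_1(z))=z$, $x_0^{(i)}(z)\le s_0$ and $x_1^{(i)}(z)\ge s_1$ (see \cite[Theorems 18.1 and 29.1]{Kec}).

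For a Borel set $A$, define $P_A$ by $Z\sim\mu$, $Y=\IND_A(Z)$ and $X=x_Y(Z)$. These distributions and their continuous reweightings form a shift-closed null model. They have bounded densities with respect to the distribution obtained by choosing $Y$ and the subscript of $x$ by two independent fair coins. For $u=X^{(i)}$ and $v=Y$,
\[
\omega_k^{uv}(P_A)\ge\sum_C\mu(C)\Cov_C(f,g)\ge(s_1-s_0)W_k(A).
\]
By \eqref{slow} and Theorem~\ref{thm1}(c), this submodel is not testable.
\end{proof}

\subsection{Feature selection.}

The test in \cite{GLW} was motivated by the search for a smallest set $S$ such that $X_S$ is lossless. Let $\mathcal M$ be a family of distributions that is closed under reweighting by positive continuous functions of $X$. Assume that each $P\in\mathcal M$ has a unique lossless set $S(P)$ of minimum size. Call a data-dependent choice $S_n$ \emph{safe} if under every distribution, a.s., $X_{S_n}$ is lossless for all large $n$.

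\begin{cor}
There is a safe $S_n$ that eventually equals $S(P)$ a.s.\ under every $P\in\mathcal M$ if and only if, for every $S$, the model $\N_S=\{P\in\mathcal M:S(P)=S\}$ satisfies Condition~\ref{cond} with $T(x)=x_S$.
\end{cor}

\begin{proof}
A set $S$ is lossless exactly when $P_{Y|X}$ is a.s.\ a function of $X_S$. Positive reweighting of $X$ does not affect this, so $\N_S$ is shift-closed. Given $S_n$, the test that accepts when $S_n=S$ is strongly consistent for $\N_S$, and Theorem~\ref{thm1}(b) applies. Conversely, run \eqref{test} for every $S$ and output a smallest accepted set, or the full set if none is accepted. Eventually all lossy sets are rejected, and under $P\in\mathcal M$ the set $S(P)$ is accepted.
\end{proof}

\subsection{Smoothness in complementary directions.}

Finally, we show that closure under Lipschitz weights is not enough for Theorem~\ref{thm1}(c). The example imitates the cancellation of oscillations in compensated compactness \cite{Tar}. Let $X=(Z,U)$ with $Z\in[0,1]^2$, and let $U,Y$ be binary and conditionally independent given $Z$. Assume that $f=\E[U|Z]$ is Lipschitz in $z^{(1)}$, uniformly in $z^{(2)}$, and that $g=\E[Y|Z]$ is Lipschitz in $z^{(2)}$, uniformly in $z^{(1)}$. Each function may depend on its other coordinate in an arbitrary measurable way.

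\begin{cor}
This model is testable if $Z$ is assumed to have a positive Lipschitz density on $[0,1]^2$, although there is no common nonrandom rate for $\omega_{k_n}$. It is not testable if the density is only assumed to be positive and continuous.
\end{cor}

\begin{proof}
Let the density be positive and Lipschitz. On a cell of side $h_n$, the conditional distribution of $Z$ is within $O(h_n)$ in total variation of the uniform one, under which the coordinates are independent. On the same cell, $\E[u_r|Z]$ is within $O(rh_n)$ of a function of $z^{(2)}$ alone, and $\E[v_r|Z]$ is within $O(h_n)$ of a function of $z^{(1)}$ alone. The constants depend only on $P$. Lemma~\ref{lem-basic}(c) gives $J_{k_n}(P)=O(h_n)$. The proof of Theorem~\ref{thm1}(a) uses only that $J_{k_n}(P)\le\xi_n$ eventually, so \eqref{test} with $\xi_n=\sqrt{h_n}$ is strongly consistent.

Now let $Z$ be uniform, $f=\IND_A(z^{(2)})$ and $g=\IND_A(z^{(1)})$. For $u=U$ and $v=Y$, summing over the dyadic intervals $I$ of length $2^{-k}$,
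\[
\omega_k^{uv}=\Big(\sum_I2^{-k}\sigma_I(\IND_A)\Big)^2\ge W_k(A)^2 .
\]
By \eqref{slow} there is no common rate. The model with continuous densities is shift-closed, so by Theorem~\ref{thm1}(c) it is not testable.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}
\label{sec-proof}

We use the bounded differences inequality \cite[Theorem~6.2]{BLM}: if changing one of $n$ independent arguments changes a function by at most $c/n$, then the function exceeds its mean by $t$ or more with probability at most $e^{-2nt^2/c^2}$.

\begin{proof}[Proof of (a)]
By Lemma~\ref{lem-basic}(a), under any distribution $P$,
\[
|L_n-J_{k_n}(P)|\le D_n:=\sum_r2^{-r}\sum_{C\in\Rc_{k_n}}\ \sum_{\chi\in\{1,u_r,v_r,u_rv_r\}}|\hat P_n(\chi\IND_C)-P(\chi\IND_C)| .
\]
We have $\E[D_n]\le4\sum_C\sqrt{P(C)/n}\le4\sqrt{m_n/n}$, and one observation changes $D_n$ by at most $8/n$. Hence $D_n\ge4\sqrt{m_n/n}+n^{-1/4}$ has probability at most $e^{-\sqrt n/32}$, and a.s.\ occurs finitely often.

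If $P\in\N$, then eventually $J_{k_n}(P)\le\omega_{k_n}(P)\le\xi_n$, and so $L_n<t_n$. If $P$ is lossy, then $L_n\to\kappa(P)>0$ a.s.\ by Lemma~\ref{lem-basic}(b), while $t_n\to0$ a.s.
\end{proof}

\begin{proof}[Proof of (b)]
We divide the model into countably many parts, prove that $\omega_k\to0$ locally uniformly on each part, and use the data to localize.

\smallskip
\emph{Step 1: a countable decomposition.}
Fix $P\in\N$. The positive continuous functions on $[0,1]^{d'}$ form an open subset of a Banach space, and hence a Baire space. By \eqref{weak} and shift-closedness, this space is the union over $N$ of the closed sets
\[
\{w:\ \E_{P^w}[\varphi_n]\le1-1/N\text{ for all }n\ge N\}.
\]
One of them contains a ball. Thus there are an integer $N$, a positive polynomial $w_0$ with rational coefficients, and a rational $\tau\in(0,1/3]$ such that
\begin{equation}
\label{lock}
\E_{P^{w_0w}}[\varphi_n]\le1-1/N\quad\text{whenever }n\ge N\text{ and }|w-1|\le\tau .
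\end{equation}
This holds first for continuous $w$, and then for Borel $w$ by approximation in $L_1(P_Z)$. Enumerate the triples $(N,w_0,\tau)$ by $\iota=1,2,\dots$, and let $\N_\iota$ be the set of $P\in\N$ that satisfy \eqref{lock}. Then $\N=\bigcup_\iota\N_\iota$.

\smallskip
\emph{Step 2: a distance adapted to the test.}
Let $\A$ be the countable algebra generated by the dyadic cubes of $[0,1]^{d+1}$ and the sets $\{T(x)\in C\}$, $C\in\bigcup_k\Rc_k$. Call a function of $n$ observations \emph{simple} if it is $[0,1]$-valued and is a rational linear combination of indicators of products of sets in $\A$. Let $\phi_1,\phi_2,\dots$ enumerate the indicators of the sets in $\A$ and the functions $|\varphi_n-s|$, with $n\ge1$ and $s$ simple. If $\phi_i$ has $l_i$ arguments, define
\[
\Delta(P,Q)=\sum_i2^{-i}l_i^{-2}\,\big|P^{\otimes l_i}(\phi_i)-Q^{\otimes l_i}(\phi_i)\big| .
\]
One observation changes $\hat P_n^{\otimes l_i}(\phi_i)$ by at most $l_i/n$. By the Efron--Stein inequality its standard deviation is at most $l_i/\sqrt n$. Its bias is at most the probability of a repetition among $l_i$ indices drawn uniformly from $\{1,\dots,n\}$, which is at most $l_i^2/n$. Thus $\E[\Delta(\hat P_n,P)]\le2/\sqrt n$, and one observation changes $\Delta(\hat P_n,P)$ by at most $1/n$. Consequently, under every distribution $P$,
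\begin{equation}
\label{gc}
\Delta(\hat P_n,P)<n^{-1/4}\quad\text{for all sufficiently large $n$, a.s.}
\end{equation}

\smallskip
\emph{Step 3: local uniformity.}
We claim the following. Let $P_j\in\N_\iota$ for a fixed $\iota$. Suppose that $P_j\le K\lambda_j$ and $\Delta(\lambda_j,\lambda)\to0$, for some constant $K$ and probability measures $\lambda_j,\lambda$. Then
\begin{equation}
\label{claim}
\omega_{k(j)}(P_j)\to0\quad\text{for every sequence }k(j)\to\infty .
\end{equation}

Put $P_j'=P_j^{w_0}$, so that $P_j'\le K'\lambda_j$ for a constant $K'$. By Lemma~\ref{lem-basic}(d) and dominated convergence, it suffices to prove $\omega^{uv}_{k(j)}(P'_j)\to0$ for each pair of monomials $u,v$. Suppose instead that these numbers are at least $\eps_0>0$ along a subsequence.

Fix $\eta>0$ and let $\tilde P_j$ be the $\eta$-tagged version of $P_j'$. Along a further subsequence, $\tilde P_j(A\times\{(a,b)\})$ converges for every $A\in\A$ and every tag. The limit is additive in $A$ and at most $K'\lambda(A)$. It is therefore countably additive, and it extends to a probability measure $\tilde Q$ whose $(X,Y)$ marginal is at most $K'\lambda$. The functions $u$, $v$ and $uv$ are uniform limits of $\A$-measurable step functions. Hence the inequalities \eqref{tag}, integrated over any dyadic cell with the tag fixed, pass to the limit. Since the cells generate the Borel sets, $\tilde Q$ is $\eta$-tagged.

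Let $w(z,a,b)$ satisfy $|w-1|\le\tau$ and be constant in $z$ on the cells of some $\Rc_k$. Let $S_j$ be the $(X,Y)$ marginal of $\tilde P_j$ reweighted by $w$. Under $\tilde P_j$ the tag is a function of $Z$, so $S_j$ is one of the distributions covered by \eqref{lock}. Moreover,
\[
S_j(A)\to Q^w(A)\ \text{ for }A\in\A,\qquad S_j\le2K'\lambda_j,\qquad Q^w\le2K'\lambda .
\]
For a simple function $s$ of $n$ observations we have $S_j^{\otimes n}(s)\to(Q^w)^{\otimes n}(s)$. The definition of $\Delta$ gives $\lambda_j^{\otimes n}(|\varphi_n-s|)\to\lambda^{\otimes n}(|\varphi_n-s|)$. Therefore
\[
\limsup_{j\to\infty}\big|\E_{S_j}[\varphi_n]-\E_{Q^w}[\varphi_n]\big|\le2(2K')^n\,\lambda^{\otimes n}(|\varphi_n-s|).
\]
The right-hand side can be made arbitrarily small by the choice of $s$. It follows that $\E_{Q^w}[\varphi_n]\le1-1/N$ for all $n\ge N$. By \eqref{weak}, $Q^w$ is lossless.

Thus $\kappa^{uv}(Q^w)=0$ for all such step weights. By $L_1(\tilde Q)$ approximation and Lemma~\ref{lem-basic}(b), the same holds for all Borel weights with $|w-1|\le\tau$. Lemma~\ref{lem-expose} now gives
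\begin{equation}
\label{small}
\E_{\tilde Q}[\alpha\beta]\le86\,\eta/\tau^2 .
\end{equation}

Replacing $f,g$ by the tags changes a product of standard deviations by at most $\eta$. So for every fixed $k$, by the monotonicity in Lemma~\ref{lem-basic}(d),
\[
\eps_0\le\limsup_{j\to\infty}\omega_k^{uv}(P_j')\le\sum_{C\in\Rc_k}\tilde Q(C)\,\sigma_C(a)\,\sigma_C(b)+\eta ,
\]
with the standard deviations on the right computed under $\tilde Q$. As $k\to\infty$, the sum converges to $\E_{\tilde Q}\sqrt{{\rm Var}(a|Z){\rm Var}(b|Z)}$ by martingale convergence. Since ${\rm Var}(a|Z)\le\alpha$ and ${\rm Var}(b|Z)\le\beta$, inequality \eqref{small} yields $\eps_0\le10\sqrt\eta/\tau+\eta$. This is false for small $\eta$, which proves \eqref{claim}.

\smallskip
\emph{Step 4: the vanishing statistic.}
With $\sup\emptyset=0$, define
\[
\xi_{\iota,n}=\sup\big\{\omega_{k_n}(P):\ P\in\N_\iota,\ \Delta(P,\hat P_n)<n^{-1/4}\big\}\in[0,1].
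\]
This is a lower semicontinuous function of the vector $(\hat P_n^{\otimes l_i}(\phi_i))_{i\ge1}\in[0,1]^{\mathbb N}$, and hence a Borel function of the data.

Let the data come from an arbitrary distribution $Q$, and fix a realization satisfying \eqref{gc}. Any distributions chosen from the sets in braces, along any subsequence of $n$, converge to $Q$ in $\Delta$. Applying \eqref{claim} with $\lambda_j=P_j$ and $\lambda=Q$ shows that $\xi_{\iota,n}\to0$. Therefore
\begin{equation}
\label{combine}
\xi_n=\Big(\sum_\iota2^{-\iota}\xi_{\iota,n}\Big)^{1/2}
\end{equation}
is a vanishing statistic. Under $P\in\N_\iota$, \eqref{gc} shows that a.s., for all large $n$,
\[
\omega_{k_n}(P)\le\xi_{\iota,n}\le2^\iota\xi_n^2\le\xi_n .
\]
This is Condition~\ref{cond}.
\end{proof}

\begin{proof}[Proof of (c)]
For integers $K$ and $\iota$, let $\xi_{\iota,K,n}$ be the supremum of $\omega_{k_n}(P)$ over those $P\in\N_\iota$ with $P\le K\nu$. By \eqref{claim} with $\lambda_j=\lambda=\nu$, these numbers tend to zero as $n\to\infty$. In this application of Step~3 every $Q^w$ is at most $2K'\nu$, so only alternatives with bounded densities are used. Combining the countably many sequences as in \eqref{combine} gives a nonrandom $\xi_n$.
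\end{proof}

\section{Concluding remarks}
\label{sec-concl}

For null models closed under covariate shift, we have identified the condition under which losslessness can be tested. For uniformly bounded densities, we have also bounded the necessary sample size from both sides by the split entropy. Both converses rest on the same fact. Oscillations of the two regression functions may cancel under one distribution of $Z$, but they cannot cancel under all nearby distributions.

As in \cite{GLW}, the alternatives are not required to satisfy the assumptions made under the null hypothesis, and our converse arguments use this. If the alternatives are restricted too, more models become testable, and we have not characterized those. The two bounds in Theorem~\ref{thm2} involve the entropy at the different scales $\sqrt\eps$ and $\eps$, so they decide polynomial testability but do not give exact exponents. Finally, the results concern sample size only. Whether a computationally efficient test implies computationally efficient doubly robust estimates is left open.

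\end{document}
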